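# The Cost–Variance Trade-Off of Every Diagonal Fisher Information Matrix Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal of the Fisher information matrix is usually estimated by Monte Carlo, which spends about $\varepsilon^{-2}$ backward passes to reach relative error $\varepsilon$. An estimator that reads the network's weights might do better, and query lower bounds cannot exclude this. We show that all it can gain is a faster way to run backward passes in a batch. Fix any backbone network and allow unlimited preprocessing of it. From any real-arithmetic estimator with relative error $\varepsilon$, we extract a circuit that runs $\varepsilon^{-2}$ backward passes to arbitrary precision. Its size is the estimator's cost, up to an absolute constant and the cost of the outer layers. The corresponding counts are $b/\varepsilon^2$ for diagonal blocks of size $b$ and $1/\varepsilon$ for the trace, and all three are attained. These results are unconditional. As a consequence, beating Monte Carlo on all networks by a large enough constant factor, at a single accuracy, would give linear-size circuits that approximate the Fourier transform arbitrarily well. We also prove finite-precision versions for the diagonal, covering both label sampling and input sampling.

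## 1 Settings

A neural network (NN) with input $x$, parameters $\theta$ and output $h_\theta(x)$ defines an exponential family $p(y\mid x;\theta)\propto\exp(t(y)^\top h_\theta(x))$ over a fixed base measure. Its conditional and joint Fisher information matrices (FIMs) are

$$\mathcal I(\theta\mid x)=J^\top\,\mathcal I(h\mid x)\,J,\qquad \mathcal I(\theta)=\mathbb E_{q(x)}\,\mathcal I(\theta\mid x).\tag{1}$$

Here $J=\partial h/\partial\theta$, and $\mathcal I(h\mid x)$ is the covariance of $t(y)$. We write $\mathcal I(\theta_i\mid x)$ and $\mathcal I(\theta_i)$ for the diagonal entries.

Soen and Sun (2024) compare two estimators of these entries. The first, $\hat{\mathcal I}_1$, averages squared gradients of the log-likelihood over $N$ sampled labels. The second, $\hat{\mathcal I}_2$, averages its negative second derivatives. The second can have a smaller variance, but it costs more. Behind this comparison lies a general question: *among all algorithms, how much computation does a given accuracy require?*

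Counting backward passes does not answer it, because an estimator need not be built from backward passes. It may propagate curvature between layers, derive control variates from the weights, or use fast matrix multiplication.

We answer the question in terms of one quantity, the cost of running $R$ backward passes as a batch. For every backbone network, estimation costs as much as a batch of the size given in Table 1 (Theorem 4.2). This includes the block-diagonal case, which Soen and Sun list as a future direction. The proof rests on a theorem that lifts Gaussian query lower bounds to algorithms with full access to the weights (Theorem 4.1).

| Target | Batch size $R$ | Attained by |
|---|---|---|
| Diagonal | $\min\{T,\lceil 1/\varepsilon^2\rceil\}$ | Monte Carlo |
| Diagonal blocks of size $b$, where $b$ divides $T$ | $\min\{T,\lceil b/\varepsilon^2\rceil\}$ | Monte Carlo |
| Trace | $\min\{T,\lceil 1/\varepsilon\rceil\}$ | Hutch++ |

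*Table 1: Backward passes needed for relative error $\varepsilon$ with $T$ outputs. When $R=T$, one computes the Jacobian exactly.*

## 2 Related Work

The variances of $\hat{\mathcal I}_1$ and $\hat{\mathcal I}_2$ are derived and bounded by Soen and Sun (2021, 2024). Estimators with Gaussian or Rademacher probes have relative variance at most $2$ per pass (Martens et al., 2012; Sun, 2025). Martens et al. show that their estimator is the best in a family based on matrix factorizations. They also give a superlinear lower bound for computing the Hessian diagonal exactly with bounded-depth circuits. Deterministic approximations that read the weights (Becker and LeCun, 1988; Botev et al., 2017) have no general accuracy guarantee.

When a matrix is available only through matrix–vector products, tight or nearly tight lower bounds are known for its trace (Meyer et al., 2021) and for its diagonal and other sparsity patterns (Amsel et al., 2026). A common technique is to show that the unqueried part of a Gaussian matrix remains Gaussian (see Braverman et al., 2020). We claim no novelty for query bounds. They say nothing about an algorithm that can read the weights.

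For algorithms that see their whole input, Musco et al. (2018) reduce triangle detection to approximating spectral sums, which is evidence against small exponents of $1/\varepsilon$. Bafna and Vyas (2021) relate approximate and exact solving of linear systems. To our knowledge, no earlier work identifies the dependence on $\varepsilon$ for FIM estimators that read the weights.

Our proofs borrow several ideas. Recovering a computation from a test, up to arbitrarily small error, is in the spirit of Bürgisser (2004). The flat fibers of degenerate gradient maps are classical (Gordan and Noether, 1876; Hartman and Nirenberg, 1959). The finite-precision results use iterative refinement (Wilkinson, 1963), reconstruction from noisy Hadamard queries (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008), and the reduction of satisfiability to batch evaluation (Williams, 2014).

## 3 Cost of FIM Estimators

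All norms are Euclidean or Frobenius. The variance of a random vector is the sum of the variances of its coordinates. Until Section 5, the output distribution is an isotropic Gaussian, so that $\mathcal I(\theta\mid x)=J^\top J$.

**Networks.** A *backbone* is any map $g:\mathbb R^n\to\mathbb R^n$ that is differentiable at a given point $x$. We denote its Jacobian there by $K$. Unequal dimensions can be padded with zeros. We surround the backbone with an input layer $V\in\mathbb R^{n\times T}$, a read-out $U\in\mathbb R^{T\times n}$ and a skip connection $M\in\mathbb R^{T\times T}$, where $T\le n$:

$$h_\theta(x)=U\,g(x+V\theta)+M\theta,\qquad J=UKV+M\quad\text{at }\theta=0.\tag{2}$$

A *target* is a continuous vector-valued function $\Phi$ such that, for some $d>0$, we have $\Phi(\lambda J)=\lambda^d\Phi(J)$ for all $\lambda>0$. The diagonal, the diagonal blocks and the trace of $J^\top J$ are targets.

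**Estimators.** An *estimator* for the backbone is a probability distribution over algebraic computation trees with inputs $U,V,M$. Such a tree performs $+,-,\times,\div$ on inputs, real constants and earlier results, and it branches on their signs. It never divides by zero. We assume that the output is jointly measurable in the inputs and the random choice.

The trees and their constants may depend on the backbone in any way, so preprocessing is free. The estimator may be adaptive and biased. Its *cost* is the largest number of operations and tests on a path. It has *accuracy* $\varepsilon$ if

$$\mathbb E\,\|\hat\Phi-\Phi(J)\|^2\le\varepsilon^2\,\|\Phi(J)\|^2\qquad\text{for all }U,V,M.\tag{3}$$

For the diagonal, this is weaker than requiring relative error $\varepsilon$ in each entry. Let $\mathrm{Est}_K(\Phi,\varepsilon)$ be the least cost of an estimator with accuracy $\varepsilon$.

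**Batches of backward passes.** A *linear circuit* uses additions, subtractions and multiplications by constants. Let $\mathrm{BP}_K(N)$ be the least size of a linear circuit for the map

$$Z\mapsto K^\top Z,\qquad Z\in\mathbb R^{n\times N}.$$

Let $\underline{\mathrm{BP}}_K(N)$ be the least $s$ for which this map is a limit of maps with linear circuits of size at most $s$. This is the usual *border complexity*: the error can be made arbitrarily small without adding operations.

Both quantities are nondecreasing and subadditive in $N$. They can be far below $N\cdot\mathrm{BP}_K(1)$, for example when fast matrix multiplication applies to dense layers. A bound that holds for every backbone must therefore be stated in terms of batches.

Known estimators give the following upper bound.

**Lemma 3.1.** *For $0<\varepsilon\le 1/4$ and each row of Table 1, $\mathrm{Est}_K(\Phi,\varepsilon)=O(\mathrm{BP}_K(R)+nT^2)$, with an absolute constant.*

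## 4 Optimal Trade-Offs

Let $W$ be a $T\times T$ matrix of independent standard Gaussians. Define

$$v_r(\Phi)=\inf\ \mathrm{Var}\big(\Phi(A+\Pi_1W\Pi_2)\big),\tag{4}$$

where the infimum is over all fixed matrices $A$ and all orthogonal projectors $\Pi_1,\Pi_2$ of rank at least $T-r$. This bounds from below the uncertainty that remains after $r$ forward and $r$ backward passes through an unknown Gaussian Jacobian. Our main theorem shows that the same quantity constrains estimators that know every weight.

**Theorem 4.1.** *Let $K$ be any matrix and $\Phi$ any target. Suppose that an estimator has cost $C$ and accuracy $\varepsilon$, where*

$$\varepsilon^2\,\mathbb E\|\Phi(W)\|^2<v_r(\Phi).$$

*Then $\underline{\mathrm{BP}}_K(r+1)=O(C+nT^2)$, with an absolute constant.*

The proof runs the estimator on inputs where the skip connection nearly cancels the backbone. There, each intermediate value has a leading term that is a polynomial in $J$. If every combination of these polynomials has a gradient of rank at most $r$, the estimator is blind to a Gaussian block as in Eq. (4). Otherwise, differentiating the estimator's own circuit twice produces $r+1$ backward passes.

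Evaluating $v_r$ gives lower bounds that match Lemma 3.1.

**Theorem 4.2.** *There is an absolute constant $c$ such that, for every $K$, every $0<\varepsilon\le1/4$ and each row of Table 1,*

$$\frac1c\,\underline{\mathrm{BP}}_K(R)-nR^2\ \le\ \mathrm{Est}_K(\Phi,\varepsilon)\ \le\ c\,\big(\mathrm{BP}_K(R)+nT^2\big).$$

The additive terms come from the outer layers. They are negligible when the backbone dominates the cost.

**Remark 4.3.** For a linear backbone, $\partial_i^2h=0$, so $\hat{\mathcal I}_2$ has zero variance. Theorem 4.2 with $R=T$ then shows that any implementation of it costs as much as a batch of $T$ backward passes. Replacing its Hessian by a cheaper approximation gives another estimator, to which the theorem applies again.

One may still hope that batching saves a large factor on every network. The next result shows that such a saving, even at one accuracy, would amplify itself.

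**Theorem 4.4.** *There is an absolute constant $c_*>0$ such that at least one of the following holds.*

*(a) For every $0<\varepsilon\le1/4$ and every $a>0$, with $T=\lceil\varepsilon^{-2}\rceil$, some backbone satisfies $\mathrm{BP}_K(1)\ge an$ and*

$$\mathrm{Est}_K(\mathrm{diagonal},\varepsilon)\ge c_*\,\varepsilon^{-2}\,\mathrm{BP}_K(1).$$

*(b) There is $\delta>0$ such that, uniformly over all $n$, $K$ and $N$,*

$$\underline{\mathrm{BP}}_K(N)=O\big(N^{1-\delta}\,\mathrm{BP}_K(1)+Nn\big).$$

*In case (b), the discrete Fourier transform of length $2^k$ has border complexity $O(2^k)$.*

Fourier circuits of size $o(n\log n)$ were reported only recently (OpenAI, 2026). To our knowledge, linear size is open, even in the border sense. Unless it is achievable, the worst-case product of cost and relative variance is at least a constant fraction of one backward pass.

**Finite precision.** The proof of Theorem 4.1 uses cancellations of unbounded precision, and it does not cover algorithms that operate on bits. For the diagonal, a separate argument removes both restrictions.

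For the rest of this section, an NN is a directed acyclic graph of identity or ReLU neurons, with $\mathrm{ReLU}'(0)=0$. It has $S$ nodes and edges in total, and depth $L$. Its weights, biases and inputs are $B$-bit fixed-point numbers. The notation $\tilde O$ hides factors polynomial in $L$, $B$ and the logarithms of the other size and accuracy parameters.

A *digital estimator* is any randomized algorithm that reads the NN and its input. For each diagonal entry, it returns a fixed-point number of $\tilde O(1)$ bits that has relative error at most $\varepsilon$ with probability at least $3/4$. Monte Carlo does this in time $\tilde O(S\varepsilon^{-2})$.

**Theorem 4.5.** *Consider an NN with $T$ outputs and any $P$ of its parameters. The $T\times P$ Jacobian can be computed exactly, with probability $0.99$, from $\tilde O(1)$ calls to any digital estimator with $\varepsilon=1/(4\sqrt T)$. The calls are on linear NNs of size $O(S+PT)$, depth at most $L+3$ and bit length $\tilde O(1)$. The remaining work is $\tilde O(S+PT)$.*

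**Joint FIM estimators.** The joint FIM has a second source of variance, the sampling of $x$ (Soen and Sun, 2024, Theorem 4.7). Let $q$ be uniform on $N$ given inputs. Call an instance *balanced* if

$$\mathrm{Var}_{q(x)}\big(\mathcal I(\theta_i\mid x)\big)\le16\,\mathcal I(\theta_i)^2\qquad\text{for all }i.$$

A *joint digital estimator* meets the above guarantee for the entries $\mathcal I(\theta_i)$ of balanced instances. Sampling $O(\varepsilon^{-2})$ inputs achieves this. We show that any other method can be made to evaluate a circuit on that many inputs.

**Theorem 4.6.** *Let $f$ be a one-output Boolean circuit of size $s$ and depth $L$, and let $N$ be a power of two. The values of $f$ on any $N$ inputs can be computed exactly, with probability $0.99$, from $\tilde O(1)$ calls to any joint digital estimator with $\varepsilon=1/(40\sqrt N)$. Each call is on a balanced instance with $N$ inputs, one output, size $O(s+N)$, depth $O(L+\log N)$ and bit length $O(\log N)$. The remaining work is nearly linear in the size of these instances.*

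**Corollary 4.7.** *Fix $0<\gamma\le1/4$ and $0<\delta\le2$. Call an estimator fast if, whenever $\varepsilon\ge S^{-\gamma}$, it runs in time $\tilde O(S\varepsilon^{-2+\delta})$ after reading its input.*

*(i) A fast digital estimator gives, for every fixed $k$, an algorithm that detects directed $k$-cycles in $m$-edge graphs in time $\tilde O(m^{2-\gamma\delta})$.*

*(ii) A fast joint digital estimator gives an algorithm that decides the satisfiability of general circuits with $m$ variables and $s$ gates in time $2^{(1-\gamma\delta/2)m}\,\mathrm{poly}(s,m)$.*

The first conclusion contradicts the $k$-cycle hypothesis (Ancona et al., 2019). The second would beat exhaustive search exponentially on all polynomial-size circuits. We do not use the exponential time hypothesis, whose refutation has recently been reported (see Kundu et al., 2026).

## 5 Case Studies

**Regression: isotropic Gaussian distribution.** Here $y-h$ is a standard Gaussian vector, so $\hat{\mathcal I}_1$ is the Monte Carlo estimator used in Lemma 3.1. When batched as efficiently as possible, it is optimal in the sense of Theorem 4.2, both for the diagonal and for diagonal blocks.

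**Classification: categorical distribution.** Other exponential families reduce to the Gaussian one. Fix an output value $h_0\in\mathbb R^D$, and let $T$ be the rank of $\mathcal I(h\mid x)$ at $h_0$. For $D$ classes, $T=D-1$. Consider the network

$$h_\theta(x)=h_0+\tilde U\,\big(g(x+V\theta)-g(x)\big)+\tilde M\theta,\qquad\theta\in\mathbb R^T.$$

**Proposition 5.1.** *For each target in Table 1 and each accuracy, the optimal cost for this network differs from $\mathrm{Est}_K(\Phi,\varepsilon)$ by $O(nDT)$.*

The optimal trade-off therefore does not depend on the fourth moments of $t(y)$, although the variance of $\hat{\mathcal I}_1$ does. For a binary classifier with class probability $\sigma$, the relative variance of $\hat{\mathcal I}_1$ is

$$\frac{(1-2\sigma)^2}{N\sigma(1-\sigma)},$$

which is unbounded as the classifier becomes confident. Replacing the centered label by a Gaussian vector with the same covariance, as in Martens et al. (2012) and Sun (2025), restores the value $2/N$. By Proposition 5.1, this variant attains the optimal trade-off for every exponential family.

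## 6 Relationship with the "Empirical Fisher"

The empirical Fisher uses observed labels $\hat y_k$ in place of sampled ones. It needs one backward pass per input, so it avoids Theorem 4.2 by changing the quantity being estimated. It does not avoid the cost of sampling inputs.

**Corollary 6.1.** *Theorem 4.6 and Corollary 4.7(ii) also hold for the diagonal of the empirical Fisher.*

Indeed, the NNs in the proof of Theorem 4.6 satisfy $h(x_k)=0$. With $\hat y_k=1$, each term $\big(\partial_ih(x_k)(\hat y_k-h(x_k))\big)^2$ of the empirical Fisher equals $\mathcal I(\theta_i\mid x_k)$.

## 7 Conclusion

For every backbone, estimating the diagonal, the diagonal blocks or the trace of the FIM costs as much as a batch of $\varepsilon^{-2}$, $b\varepsilon^{-2}$ or $\varepsilon^{-1}$ backward passes, capped at the number of outputs. Any saving that an estimator draws from the weights is a saving for batched backpropagation itself.

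Our bounds are worst-case over the outer weights, so they leave room for estimators that are accurate only on trained or random networks. The real-arithmetic lower bound uses border complexity, while the upper bound uses exact complexity. Closing this gap and proving a finite-precision version for the trace remain open.

# Supplementary Material

## A Polynomials with Low-Rank Gradients

The $T\times T$ matrices of rank $\rho$ form a smooth manifold $\mathcal R_\rho$. The orthogonal projection onto its normal space at $G$ is

$$X\mapsto(I-GG^+)\,X\,(I-G^+G),\tag{5}$$

where $G^+$ is the pseudoinverse. This projection depends smoothly on $G\in\mathcal R_\rho$.

Let $\mathcal G$ be a vector space of polynomials on $\mathbb R^{T\times T}$. Let $\rho$ be the largest rank of the matrix $\nabla\varphi(E)$ over all $\varphi\in\mathcal G$ and all $E$. Fix a polynomial $\varphi$ that attains it. The set

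$$\mathcal D=\{E:\operatorname{rank}\nabla\varphi(E)=\rho\}$$

is open, and its complement is null because it lies in the zero set of a nonzero minor. For $E\in\mathcal D$, let $\Pi_E$ be the projection (5) at $G=\nabla\varphi(E)$. We call $E+\operatorname{range}\Pi_E$ the *flat* through $E$.

**Lemma A.1.** *The gradient $\nabla\varphi$ and every polynomial in $\mathcal G$ are constant on each flat.*

*Proof.* Let $E_0\in\mathcal D$, $G=\nabla\varphi(E_0)$ and $X\in\operatorname{range}\Pi_{E_0}$. Since $X$ is normal to $\mathcal R_\rho$, there is a smooth function $H$ near $G$ that vanishes on $\mathcal R_\rho$ and has $\nabla H(G)=X$. Near $E_0$ we have $H(\nabla\varphi(E))=0$. Differentiating, and using the symmetry of the Hessian, gives

$$\nabla^2\varphi(E)\,\nabla H(\nabla\varphi(E))=0.$$

Hence $\nabla\varphi$ is constant along the solution of $\dot E=\nabla H(\nabla\varphi(E))$ that starts at $E_0$. This solution therefore has constant velocity $X$. So $\nabla\varphi(E_0+tX)=G$ for small $t$, and then for all $t$, because the left side is a polynomial in $t$.

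Now let $\chi\in\mathcal G$, and let $E$ be any point of the flat. The matrix $G+t\nabla\chi(E)$ is the gradient of $\varphi+t\chi$ at $E$. It has rank at most $\rho$, and so it has rank exactly $\rho$ for small $t$. Thus $\nabla\chi(E)$ is tangent to $\mathcal R_\rho$ at $G$, and hence orthogonal to the directions of the flat. As $E$ was arbitrary, $\chi$ is constant on the flat. ∎

In particular, the flats partition $\mathcal D$. The next lemma shows that resampling a Gaussian matrix along its own flat does not change its law.

**Lemma A.2.** *Let $\Omega\subseteq\mathcal D$ be an open union of flats. The map*

$$\Sigma(E,W)=\big(E+\Pi_E(W-E),\ W-\Pi_E(W-E)\big)$$

*preserves the standard Gaussian measure restricted to $\Omega\times\mathbb R^{T\times T}$.*

*Proof.* The map exchanges the components of $E$ and $W$ in the range of $\Pi_E$, and it keeps $E$ on its flat. By Lemma A.1, it is a smooth involution of $\Omega\times\mathbb R^{T\times T}$. It preserves $\|E\|^2+\|W\|^2$, so it remains to show that its Jacobian determinant $\Delta$ is $\pm1$.

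Fix a flat $\mathcal L\subseteq\Omega$, on which $\nabla\varphi=G$, and put $\mathcal A=\mathcal L\times\mathbb R^{T\times T}$. On $\mathcal L$, the projection $\Pi_E$ is constant. Its derivative in an arbitrary direction $\dot E$ is the derivative of (5) at the fixed matrix $G$, applied to $\nabla^2\varphi(E)\dot E$. This is a polynomial function of $E\in\mathcal L$. So every entry of the full Jacobian matrix of $\Sigma$ restricts to a polynomial on $\mathcal A$, and so does $\Delta$.

The map $\Sigma$ acts affinely on $\mathcal A$, so $\Delta\circ\Sigma$ is also a polynomial there. The chain rule for $\Sigma\circ\Sigma=\mathrm{id}$ gives $(\Delta\circ\Sigma)\,\Delta=1$. Two polynomials whose product is $1$ are constant. Therefore $\Delta$ is constant on $\mathcal A$, and $\Delta^2=1$. ∎

## B Proof of Lemma 3.1

If $R=T$, compute $K^\top U^\top$ with one batch. Then $J$ and $J^\top J$ take $O(nT^2)$ further operations. Assume now that $R<T$.

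For blocks of size $b$, including the diagonal $b=1$, draw $N=2R$ standard Gaussian vectors $z_k$. Return the diagonal blocks of $\frac1N\sum_kJ^\top z_kz_k^\top J$. For a block $F$ of $J^\top J$, the mean squared error is

$$\frac{\|F\|^2+(\operatorname{tr}F)^2}{N}\le\frac{b+1}{N}\|F\|^2\le\varepsilon^2\|F\|^2.$$

The cost is at most $2\,\mathrm{BP}_K(R)+O(nT^2)$.

For the trace, we use Theorem 10 of Meyer et al. (2021). With $m$ products by a positive semi-definite matrix, made in two batches, Gaussian Hutch++ is unbiased and has relative variance at most $16/(m-2)^2$. Apply it to $J^\top J$ with $m=O(R)$. Gram–Schmidt without normalization avoids square roots. By the transposition principle (Bürgisser et al., 1997, Chapter 13), a batch of $R$ products by $K$ costs $O(\mathrm{BP}_K(R)+nR)$. All other work is $O(nT^2)$. ∎

## C Proof of Theorem 4.1

**Step 1: removing divisions.** Store each value as a numerator and a nonzero denominator, and test its sign through their product. This multiplies the cost by a constant.

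Along each root-to-leaf path, every input and every computed value is now a polynomial in $(U,V,M)$. We call these the *node polynomials* of the path. There are $O(C+nT)$ of them. Each output is a quotient whose two terms are node polynomials or constants.

**Step 2: passing to a limit.** For a nonzero node polynomial $f$, write

$$f(U,V,\lambda E-UKV)=\lambda^{k(f)}\big(\bar f(U,V,E)+\lambda\,\tilde f(U,V,E,\lambda)\big),\tag{6}$$

with polynomials $\bar f\ne0$ and $\tilde f$. This is possible because the substitution is invertible at $\lambda=1$.

The *cell* of a path is the set of $(U,V,E)$ at which all of its $\bar f$ are nonzero and their signs agree with the branches that the path takes. A test on the zero polynomial counts as having sign zero. The cells of a tree are open and disjoint, and they cover all but a null set.

For a point of a cell, the input $(U,V,\lambda E-UKV)$ follows the corresponding path for all small $\lambda>0$. Hence the limit

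$$Y=\lim_{\lambda\downarrow0}\lambda^{-d}\,\hat\Phi(U,V,\lambda E-UKV)$$

exists in $[-\infty,\infty]$ in each coordinate. For an output $f_1/f_2$, it is $0$, $\bar f_1/\bar f_2$ or $\pm\infty$. So within a cell, $Y$ is determined by the values of the polynomials $\bar f$.

These inputs have $J=\lambda E$. Draw $U,V,E$ with independent standard Gaussian entries. By Eq. (3), the homogeneity of $\Phi$, and Fatou's lemma along $\lambda=1,\frac12,\frac13,\dots$,

$$\mathbb E\|Y-\Phi(E)\|^2\le\varepsilon^2\,\mathbb E\|\Phi(E)\|^2<v_r(\Phi).\tag{7}$$

By Fubini's theorem, we can fix one tree and one pair $(U_0,V_0)$ with two properties:

- the bound $\mathbb E\|Y-\Phi(E)\|^2<v_r(\Phi)$ holds with the expectation over $E$ alone;
- no $\bar f(U_0,V_0,\cdot)$ is the zero polynomial.

From now on, we regard $\bar f$ and $Y$ as functions of $E$, and the cells as sets of matrices $E$. The cells still cover almost every $E$. For a path $\pi$, let $\mathcal G_\pi$ be the span of its polynomials $\bar f$.

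**Step 3: some gradient has rank above $r$.** Suppose that, for every $\pi$, all polynomials in $\mathcal G_\pi$ have gradients of rank at most $r$ everywhere. Apply Appendix A to $\mathcal G_\pi$, and let $\Omega_\pi$ be the intersection of the resulting set $\mathcal D$ with the cell of $\pi$. By Lemma A.1, $\Omega_\pi$ is an open union of flats, and $Y$ is constant on each of them. The sets $\Omega_\pi$ are disjoint and cover almost every $E$.

Let $W$ be an independent standard Gaussian matrix, and put $E'=E+\Pi_E(W-E)$. By Lemma A.2, $E'$ has the same law as $E$. Also $Y(E')=Y(E)$. Therefore

$$\mathbb E\|Y(E)-\Phi(E)\|^2=\mathbb E_E\,\mathbb E_W\big\|Y(E)-\Phi\big(E-\Pi_E(E)+\Pi_E(W)\big)\big\|^2.$$

For fixed $E$, Eq. (5) gives $\Pi_E(W)=\Pi_1W\Pi_2$, with projectors of rank at least $T-r$. The inner expectation is thus at least $v_r(\Phi)$. This contradicts Step 2.

So there are a path $\pi$, a combination $\varphi=\sum_fc_f\bar f\in\mathcal G_\pi$ and a matrix $E_0$ such that $G=\nabla\varphi(E_0)$ has rank at least $r+1$.

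**Step 4: extracting the backward passes.** Fix a constant $\lambda>0$. Introduce new variables $U_1,V_1$, and set

$$U=U_0+\sqrt\lambda\,U_1,\qquad V=V_0+\sqrt\lambda\,V_1,$$

$$M=\lambda E_0-U_0KV_0-\sqrt\lambda\,\big(U_1(KV_0)+(U_0K)V_1\big).$$

The matrices $KV_0$ and $U_0K$ are constants, so this takes $O(nT^2)$ operations. It gives

$$UKV+M=\lambda\,(E_0+U_1KV_1).$$

Run the arithmetic operations of $\pi$ on $(U,V,M)$, ignoring its tests, and form

$$\psi_\lambda(U_1,V_1)=\sum_fc_f\,\lambda^{-k(f)}f(U,V,M).$$

This polynomial has a division-free circuit of size $O(C+nT^2)$, independently of $\lambda$. By Eq. (6), as $\lambda\downarrow0$ it converges coefficientwise to

$$\psi_0(U_1,V_1)=\varphi(E_0+U_1KV_1).$$

The gradient of a polynomial with a circuit of size $s$ has a circuit of size $O(s)$ (Baur and Strassen, 1983). So the map $U_1\mapsto\nabla_{V_1}\psi_\lambda(U_1,0)$ has a circuit of size $O(C+nT^2)$. Let $\Lambda_\lambda$ be its derivative at $U_1=0$. Linearizing each gate at that point replaces it by at most three linear operations. Hence $\Lambda_\lambda$ has a linear circuit of size $O(C+nT^2)$.

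The entries of $\Lambda_\lambda$ are coefficients of $\psi_\lambda$. They converge to those of

$$\Lambda_0(U_1)=K^\top U_1^\top G.$$

Choose constant matrices $A_1,A_2$ with $A_1GA_2=I_{r+1}$. For $Z\in\mathbb R^{n\times(r+1)}$,

$$\Lambda_\lambda\big((ZA_1)^\top\big)\,A_2\ \longrightarrow\ K^\top ZA_1GA_2=K^\top Z.$$

The two extra products cost $O(nT^2)$. Thus $\underline{\mathrm{BP}}_K(r+1)=O(C+nT^2)$. ∎

## D Proof of Theorem 4.2

The upper bound is Lemma 3.1. For the lower bound, we first bound $v_r$ at $r=\lfloor T/2\rfloor$, where both projectors have rank at least $T/2$.

Our targets are quadratic. The linear and quadratic terms of $\Phi(A+\Pi_1W\Pi_2)$ in $W$ are uncorrelated, so the variance is smallest at $A=0$.

**Blocks of size $b$.** Let $\Gamma_j$ be the $j$-th diagonal block of $\Pi_2$. The $j$-th block of the target is a sum of $\operatorname{rank}\Pi_1$ independent matrices $\xi\xi^\top$, with $\xi\sim\mathcal N(0,\Gamma_j)$. Its variance is

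$$\operatorname{rank}\Pi_1\cdot\big(\|\Gamma_j\|^2+(\operatorname{tr}\Gamma_j)^2\big)\ge\frac T2\Big(1+\frac1b\Big)(\operatorname{tr}\Gamma_j)^2.$$

The $T/b$ traces sum to at least $T/2$, so their squares sum to at least $bT/4$. Thus $v_r(\Phi)\ge(b+1)T^2/8$. Also $\mathbb E\|\Phi(W)\|^2=T^2(T+b+1)$. Writing $T=bk$, we obtain

$$\frac{v_r(\Phi)}{\mathbb E\|\Phi(W)\|^2}\ge\frac{b+1}{8(bk+b+1)}>\frac1{8(k+1)}\ge\frac1{16k}.\tag{8}$$

**Trace.** The variable $\|\Pi_1W\Pi_2\|^2$ is chi-squared with at least $T^2/4$ degrees of freedom, so $v_r(\Phi)\ge T^2/2$. Since $\mathbb E\|W\|^4=T^2(T^2+2)$,

$$\frac{v_r(\Phi)}{\mathbb E\|\Phi(W)\|^2}\ge\frac1{2(T^2+2)}>\frac1{16T^2}.\tag{9}$$

**Choosing the dimension.** An estimator for dimension $T$ gives one for any $T'\le T$, where $T'$ is a multiple of $b$ in the block case. To see this, pad $U,V,M$ with zeros and discard the extra outputs. Take

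$$T'=b\min\Big\{\frac Tb,\Big\lfloor\frac1{16\varepsilon^2}\Big\rfloor\Big\}\quad\text{for blocks},\qquad T'=\min\Big\{T,\Big\lfloor\frac1{4\varepsilon}\Big\rfloor\Big\}\quad\text{for the trace}.$$

Since $\varepsilon\le1/4$, we have $1\le T'\le R\le64T'$. By Eqs. (8) and (9), Theorem 4.1 applies in dimension $T'$ with $r=\lfloor T'/2\rfloor$. As $r+1>T'/2$, subadditivity gives

$$\underline{\mathrm{BP}}_K(R)\le128\,\underline{\mathrm{BP}}_K(r+1)=O\big(\mathrm{Est}_K(\Phi,\varepsilon)+nR^2\big).\qquad∎$$

## E Proof of Theorem 4.4

Take $c$ from Theorem 4.2, and put $c_*=1/(2c)$. Suppose that (a) fails for some $\varepsilon$ and $a$. For every $K$ with $n\ge T$ and $\mathrm{BP}_K(1)\ge an$, Theorem 4.2 then gives

$$\underline{\mathrm{BP}}_K(T)\le\frac T2\,\mathrm{BP}_K(1)+cnT^2.$$

Every other $K$ has $\mathrm{BP}_K(1)\le\max\{a,2T\}\,n$. So there is a constant $a'$ such that, for all $K$,

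$$\underline{\mathrm{BP}}_K(T)\le\frac T2\,\mathrm{BP}_K(1)+a'n.$$

The maps of border complexity at most a given number form a closed set. By taking limits in $K$, we may therefore replace $\mathrm{BP}_K(1)$ by $\underline{\mathrm{BP}}_K(1)$ on the right.

Apply this inequality to the block-diagonal matrix made of $T^t$ copies of $K$. With $u_t=T^{-t}\,\underline{\mathrm{BP}}_K(T^t)$, it reads $u_{t+1}\le u_t/2+a'n/T$. Hence

$$u_t\le2^{-t}\,\mathrm{BP}_K(1)+2a'n/T.$$

Choosing $t$ with $N\le T^t<TN$ proves (b), with $\delta=\log_T2$.

For the Fourier transform, write $2^k=n_1n_2$, where $n_1,n_2$ are powers of two within a factor of $2$ of each other. One Cooley–Tukey step consists of $n_2$ transforms of length $n_1$, a diagonal scaling, and $n_1$ transforms of length $n_2$. View each transform as a real linear map. By (b) and the fast Fourier transform, the first batch has border complexity

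$$O\big(n_2^{1-\delta}\,n_1\log n_1+n_1n_2\big)=O(2^k).$$

The second batch is bounded in the same way, and the scaling costs $O(2^k)$. ∎

## F Proof of Theorem 4.5

**Linearization.** One exact forward pass gives the activation $z_v$ of each node and the activation derivative $d_v\in\{0,1\}$ of each neuron. Build a linear NN on the same graph, with zero inputs, zero biases and edge weights $d_vw_{uv}$.

For each chosen parameter $\theta_i$, add a neuron $s_i$ with one edge into the neuron $v$ that owns $\theta_i$. Give this edge weight $d_vz_u$ if $\theta_i=w_{uv}$, and weight $d_v$ if $\theta_i$ is the bias of $v$. By the chain rule, this NN maps $s$ to $Js$.

Expanding the chain rule over paths gives a computable integer $\kappa=O((L+1)(B+\log S))$ such that the entries of $J$ are multiples of $2^{-\kappa}$ and its columns have norm at most $2^\kappa$.

**One round.** Suppose that we hold a matrix $\hat J$ and a power of two $\lambda$ such that every column $E_i$ of $E=J-\hat J$ has norm at most $\lambda$. We start with $\hat J=0$ and $\lambda=2^\kappa$.

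For each output $a$ and parameter $i$, add two neurons with no incoming edges and with biases $\beta^+_{ai}=\beta^-_{ai}=0$. Set $s_i=\sum_a(\beta^+_{ai}+\beta^-_{ai})$, and add a new output layer

$$h=Js-\hat Js+\lambda\sum_{a,i}(\beta^+_{ai}-\beta^-_{ai})\,e_a,$$

where $e_a$ is the $a$-th unit vector. This adds $O(PT)$ nodes and edges. The Fisher information of $\beta^\pm_{ai}$ is $F^\pm_{ai}=\|E_i\pm\lambda e_a\|^2$. Therefore

$$E_{ai}=\frac{F^+_{ai}-F^-_{ai}}{4\lambda},\qquad F^+_{ai}+F^-_{ai}=2\|E_i\|^2+2\lambda^2\le4\lambda^2.$$

Estimates of all $F^\pm_{ai}$ with relative error $\varepsilon$ give every $E_{ai}$ to within $\varepsilon\lambda$. So they give every column to within $\varepsilon\lambda\sqrt T=\lambda/4$.

Clip the estimated entries to $[-\lambda,\lambda]$, round them to multiples of $\lambda2^{-\lceil\log_2(2T)\rceil}$, and add them to $\hat J$. Clipping does not increase the error, and rounding adds at most $\lambda/4$ per column. The invariant now holds with $\lambda/2$.

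**Termination.** After $2\kappa+2$ rounds, $\lambda=2^{-\kappa-2}$. Rounding $\hat J$ to multiples of $2^{-\kappa}$ then gives $J$. All numbers have $\tilde O(1)$ bits. In each round, take the entrywise median of $O(\log(2\kappa PT))$ independent calls. By Chernoff's bound and a union bound, all the estimates used are accurate with probability $0.99$. ∎

## G Proof of Theorem 4.6

Let $N=2^\ell$, and index the given inputs as $u_k$ for $k\in\{0,1\}^\ell$. We maintain guesses $\hat f_k\in\{0,1\}$, with error vector $e_k=f(u_k)\oplus\hat f_k$. The invariant in round $t=0,1,\dots$ is that $e$ has at most $16^{-t}N$ ones.

**The instance.** The inputs of the NN are $x_k=(u_k,k,\hat f_k)$. For each $w\in\{0,1\}^\ell$, the NN computes

$$z_w(x_k)=e_k\wedge[\,\langle w,k\rangle\text{ is even}\,].$$

All $N$ parities together need $O(N)$ gates and depth $O(\ell)$. Gates are simulated by $a\wedge b=\mathrm{ReLU}(a+b-1)$ and $\neg a=1-a$. The output is

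$$h=\sum_w\theta_w\big(1+(2^{t+1}-1)z_w\big),\qquad\text{with all }\theta_w=0.$$

Put $\mu=4^{t+1}-1$ and $c_w=\sum_kz_w(x_k)\le16^{-t}N$. Then $\mathcal I(\theta_w\mid x_k)=1+\mu z_w(x_k)$, and so

$$\mathcal I(\theta_w)=1+\frac{\mu c_w}N\in[1,5],\qquad\mathrm{Var}_{q(x)}\big(\mathcal I(\theta_w\mid x)\big)\le\frac{\mu^2c_w}N\le16.$$

The output bias has constant Fisher information $1$. Every other parameter has Fisher information $0$. So the instance is balanced.

**Decoding.** Since $\mu\ge3\cdot4^t$, estimates with relative error $\varepsilon$ give each $c_w$ to within $\frac53\varepsilon N4^{-t}$. Let $H_{wk}=(-1)^{\langle w,k\rangle}$. Then $(He)_w=2c_w-c_0$ is known to within $5\varepsilon N4^{-t}$. The matrix $H/\sqrt N$ is orthogonal, so a fast Hadamard transform yields a vector $\hat e$ with

$$\|\hat e-e\|^2\le25\,\varepsilon^2N^2\,16^{-t}=\frac{16^{-t}N}{64}.$$

Round $\hat e$ to $\{0,1\}$. Each wrongly rounded coordinate contributes at least $1/4$ to the left side, so there are at most $16^{-(t+1)}N$ of them. Flipping the guesses indicated by the rounded vector establishes the next invariant.

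After $\lfloor\ell/4\rfloor+1$ rounds, no error remains. Medians of repeated calls control the failure probability, as in Appendix F. ∎

## H Proof of Corollary 4.7

**(i)** We use color-coding (Alon et al., 1995). Delete isolated vertices, and color the rest independently and uniformly from $\mathbb Z_k$. Keep only the edges from color $j$ to color $j+1$. A given $k$-cycle survives with probability at least $k^{-k}$, so a constant number of colorings suffices.

Split each vertex of color $0$ into a start copy and an end copy. With identity neurons and unit weights, this gives an NN of depth at most $k$ and size $O(m)$. Pad it to size at least $m$. The derivative of the end copy of $v$ with respect to the bias of its start copy counts the surviving $k$-cycles through $v$.

Partition the vertices of color $0$ into $O(m/T)$ groups of size at most $T=\lfloor m^{2\gamma}/16\rfloor$. For each group, compute the Jacobian of its end copies with respect to its start biases by Theorem 4.5. Repeat $O(\log m)$ times and take the majority. The calls have size $O(m+T^2)=O(m)$ and accuracy $\varepsilon\ge m^{-\gamma}$. The total time is

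$$\tilde O\Big(\frac mT\cdot m\,T^{1-\delta/2}\Big)=\tilde O(m^{2-\gamma\delta}).$$

**(ii)** Let $\mathcal C$ be the circuit, and let $\ell=\lfloor\gamma m\rfloor$. For $u\in\{0,1\}^\ell$, define

$$f(u)=\bigvee_{y\in\{0,1\}^{m-\ell}}\mathcal C(u,y).$$

Written out, this circuit has size $\Theta(s2^{m-\ell})$ and depth $O(s+m)$. The circuit $\mathcal C$ is satisfiable exactly when $f$ equals $1$ on one of its $N=2^\ell$ inputs.

Apply Theorem 4.6. For large $m$, we have $\varepsilon=2^{-\ell/2}/40\ge2^{-3\gamma m/4}\ge S^{-\gamma}$. The total time is

$$2^{m-\ell}\,N^{1-\delta/2}\,\mathrm{poly}(s,m)=2^{(1-\gamma\delta/2)m}\,\mathrm{poly}(s,m).\qquad∎$$

## I Proof of Proposition 5.1

Factor $\mathcal I(h\mid x)=Q^\top Q$ at $h_0$, where $Q\in\mathbb R^{T\times D}$ has full row rank. By Eq. (1), the FIM at $\theta=0$ is $J^\top J$ with

$$J=(Q\tilde U)KV+Q\tilde M.$$

So setting $U=Q\tilde U$ and $M=Q\tilde M$ reduces the problem to the Gaussian one. Conversely, $QQ^+=I$, so setting $\tilde U=Q^+U$ and $\tilde M=Q^+M$ reduces the Gaussian problem to this one. Each reduction takes $O(nDT)$ operations and leaves the FIM unchanged. ∎
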